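# Adversarially Robust Linear Classification Needs Less Data: Minimax Rates in the Non-Parametric Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ samples in $d$ dimensions and no assumption on the labels, one can match the adversarial risk of the best linear classifier up to $\widetilde O(\sqrt{d/n})$. This is also the optimal rate in the absence of an adversary, even for Gaussian features. We show that an adversary can make the problem strictly easier. For Euclidean attacks of fixed small strength, log-concave features and arbitrary labels, the minimax regret is $\widetilde\Theta(n^{-1/2}+(d/n)^{2/3})$. No margin, smoothness or model assumption is needed. For Gaussian features we also find the optimal dependence on the attack strength. Our estimator is a vote of half-spaces, and no estimator that returns a single half-space can beat $\sqrt{d/n}$. The proof shows that either a vote outperforms every half-space, or the nearly optimal half-spaces have almost dimension-free metric entropy.

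## 1. Introduction

Robustness to adversarial perturbations is usually regarded as a statistical cost. In Gaussian models and on separated data, it can raise the sample complexity by a power of the dimension (Schmidt et al., 2018; Bhattacharjee et al., 2021). The general positive results say that, in the worst case, it costs nothing (Cullina et al., 2018; Hanneke & Shaeiri, 2026).

We study the problem of competing with the best robust linear classifier when the labels are arbitrary. Under a small-ball assumption, Dohmatob (2024) obtained regret $\widetilde O(\sqrt{d/n})$ by smoothing the robust 0/1 loss. The evidence that this rate is optimal comes from the classical lower bound at attack strength $\epsilon=0$. We determine the optimal rate at $\epsilon>0$ for log-concave features, and it turns out to be faster. Our contributions are as follows.

– *Fast Rates for Arbitrary Labels.* We construct an estimator whose regret against Euclidean attacks of any fixed strength is $\widetilde O(n^{-1/2}+(d/n)^{2/3})$. It only requires the features to be dominated by a mixture of a few well-conditioned log-concave laws (Theorem 4.1). Regret $\alpha$ thus costs $\widetilde O(\alpha^{-2}+d\alpha^{-3/2})$ samples, against $\Theta(d\alpha^{-2})$ without an adversary.

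– *Minimax Optimality.* For Gaussian features and every $\epsilon\in[0,1/5]$, the minimax regret is, up to logarithmic factors,
$$
\frac1{\sqrt n}+\min\Big\{\sqrt{\frac dn},\ \epsilon^{-1/3}\Big(\frac dn\Big)^{2/3}\Big\}. \tag{1}
$$
The adversary therefore starts to help at $\epsilon\asymp\sqrt{d/n}$ (Theorem 4.2).

– *The Source of the Gain.* The rate returns to $\sqrt{d/n}$ if the output must be a half-space, if the attack norm is $\ell_1$ or $\ell_\infty$, or if only a small-ball condition is assumed (Theorem 4.3).

## 2. Preliminaries and Problem Setting

### 2.1. Linear Classification and Adversarial Attacks

We observe $n$ iid copies of $(x,y)\sim P$, where $y\in\{\pm1\}$ and $x\in\mathbb R^d$ has a density. Throughout, $2\le d\le n$, and $|\cdot|$ is the Euclidean norm. Let
$$
\mathcal F_{\rm aff}:=\{x\mapsto w^\top x+b \;:\; |w|=1,\ b\in\mathbb R\},
$$
and let $\mathcal F_{\rm lin}$ be the subclass with $b=0$. We call $w$ the *normal* of $f$, and identify $f$ with the classifier $\operatorname{sign}f$.

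The attacker may add any $\delta$ with $\|\delta\|\le\epsilon$, where $\|\cdot\|$ is a norm with dual $\|\cdot\|_\star$.

**Definition 2.1** (Roundness). *The roundness of the attack is the largest $\kappa\in[0,1]$ for which $w\mapsto\epsilon\|w\|_\star-\kappa|w|$ is convex.*

Geometrically, a Euclidean ball of radius $\kappa$ rolls freely inside the attack ball. Euclidean attacks have $\kappa=\min(\epsilon,1)$. When $\epsilon>0$, the roundness is also positive for Mahalanobis norms, and for $\ell_p$ with $2<p<\infty$, where it depends on $d$. It vanishes for $\ell_1$ and $\ell_\infty$.

### 2.2. Adversarial Risk and Adversarial Regret

**Definition 2.2.** *Fix a benchmark class $\mathcal F\subseteq\mathcal F_{\rm aff}$. The adversarial risk and the regret of a Borel classifier $g:\mathbb R^d\to\{\pm1\}$ are*
$$
E_\epsilon(g):=\mathbb P\big(\exists\,\|\delta\|\le\epsilon:\ g(x+\delta)\ne y\big),\qquad R_\epsilon(g):=E_\epsilon(g)-E^*,
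$$
*where $E^*:=\inf_{f\in\mathcal F}E_\epsilon(f)$.*

An estimator is *proper* if its output lies in $\mathcal F$. Other estimators can have negative regret. For $f\in\mathcal F_{\rm aff}$ we have $E_\epsilon(f)=P\ell_f$, where
$$
a_f(x,y):=yf(x)-\epsilon\|w\|_\star,\qquad \ell_f:=1\{a_f\le0\}.
$$
This risk is continuous in $f$. To avoid measurability questions, the estimator below may therefore be run on a countable dense subset of $\mathcal F$.

### 2.3. Notations

We write $L:=\log n$. The letters $c,C$ denote positive constants that depend at most on the constant $K$ of Assumption 4.1. The notation $\widetilde O$ hides such a constant times a fixed power of $L$. A family of affine functions is *$\theta$-separated* if its normals are pairwise at distance at least $\theta$.

## 3. The Proposed Estimator

### 3.1. Votes of Half-Spaces Gain Margin

For $\theta\in(0,1]$, define
$$
h_\theta:=\kappa\theta^2/8,\qquad B_\theta(f):=\mathbb P(-h_\theta<a_f\le0).
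$$
This is the mass of the *band* of examples on which the attacker only just defeats $f$. On such an example, the attacker must spend almost the whole budget in a direction specific to $f$.

Given $f_1,\dots,f_M$ and $1\le k\le M$, the *vote* $g_k$ predicts $+1$ exactly when at least $k$ of the $f_i$ do.

**Lemma 3.1.** *If $f_1,\dots,f_M\in\mathcal F_{\rm aff}$ are $\theta$-separated, then*
$$
\min_k E_\epsilon(g_k)\le\frac1M\sum_{i=1}^M\big(E_\epsilon(f_i)-B_\theta(f_i)\big)+\frac1M .
$$

*Proof.* Fix $(x,y)$, and let $\nu(\delta)$ count the $f_i$ that misclassify $x+\delta$. If $y=-1$, the vote $g_k$ errs at $x+\delta$ exactly when $\nu(\delta)\ge k$. If $y=1$, it errs exactly when $\nu(\delta)\ge M-k+1$. In both cases, the number of votes that can be defeated is $\max_\delta\nu(\delta)$.

Suppose one $\delta$ defeats both $f_i$ and $f_j$, where $i\ne j$ and $a_{f_i},a_{f_j}>-h_\theta$. With $\bar w:=(w_i+w_j)/2$, this gives
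$$
\epsilon\|\bar w\|_\star\ge-y\bar w^\top\delta>\tfrac\epsilon2(\|w_i\|_\star+\|w_j\|_\star)-h_\theta .
$$
But $|\bar w|\le\sqrt{1-\theta^2/4}\le1-\theta^2/8$, so this contradicts the convexity in Definition 2.1. Hence
$$
\max_\delta\nu(\delta)\le1+\#\{i:a_{f_i}\le-h_\theta\}.
$$
Take expectations and divide by $M$. □

### 3.2. The Estimator

Let $J:=\lceil\log_2n\rceil$ and $\mathcal T:=\{1,1/2,\dots,2^{-J}\}$. Split the data into $2J+1$ blocks of size $N:=\lfloor n/(2J+1)\rfloor$. Round $j$ uses two fresh blocks, with empirical measures $P_j$ and $P_j'$. The last block is kept for validation.

Start from $V_0:=\mathcal F$. For $j=1,\dots,J$, do the following.

1. **Measure the uncertainty.** With $C_0$ a large absolute constant, set
$$
\Delta_j:=\sup_{f\in V_{j-1}}|P_j\ell_f-P'_j\ell_f|+C_0\big(\sqrt{L/N}+dL/N\big).
$$
2. **Eliminate.** Set $V_j:=\{f\in V_{j-1}:P_j\ell_f\le\inf_{f'\in V_{j-1}}P_j\ell_{f'}+3\Delta_j\}$.
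3. **Look for a vote.** Check whether, for some $\theta\in\mathcal T$, the set
$$
\{f\in V_j:P_j(-h_\theta<a_f\le0)\ge11\Delta_j\}
$$
contains a $\theta$-separated family of size $n$. If so, stop and return the vote of this family with the least adversarial error on the validation block.

If no round stops, return any element of $V_J$. Call the output $\widehat g_n$.

**Remark 3.1.** The estimator uses no knowledge of $P$. Our results are statistical, and we do not claim that it can be computed in polynomial time.

## 4. Statistical Analysis

### 4.1. Assumptions

Nothing is assumed about the law of $y$ given $x$.

**Assumption 4.1** (Log-Concave Domination). *The law of $x$ is at most $K(\mu_1+\dots+\mu_K)$, where each $\mu_k$ is a log-concave probability measure with covariance between $K^{-1}I_d$ and $KI_d$.*

The $\mu_k$ are unknown and their means are unrestricted. The assumption covers all isotropic log-concave laws, mixtures of boundedly many translates of such laws, and arbitrary bounded reweightings of these. The next condition is optional, and only improves the dependence on the attack strength.

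**Condition 4.1.** *The characteristic functions satisfy $|\widehat\mu_k(v)|\le e^{-|v|^2/(2K)}$.*

It holds when the $\mu_k$ are Gaussian, or are convolutions with $N(0,I_d/K)$.

### 4.2. Fast Rates for Our Proposed Estimator

Set $A:=1$ if Condition 4.1 holds, and $A:=1/\kappa$ otherwise. Define
$$
r_n:=\sqrt{A/n}+\kappa^{-1/3}(d/n)^{2/3}.
$$
The following is our main result.

**Theorem 4.1.** *For any $\mathcal F\subseteq\mathcal F_{\rm aff}$, the following hold with probability at least $1-1/n$.*

*(i) Without further assumptions, $R_\epsilon(\widehat g_n)\le\widetilde O(\sqrt{d/n})$.*

*(ii) If Assumption 4.1 holds and $\kappa>0$, then $R_\epsilon(\widehat g_n)\le\widetilde O(r_n)$.*

When Step 3 succeeds, Lemma 3.1 produces a vote that is essentially as good as the best element of $\mathcal F$. When it fails, the surviving set has the following property.

**Definition 4.1.** *A set $V\subseteq\mathcal F_{\rm aff}$ is $\Delta$-clustered if, for every $\theta\in\mathcal T$, the normals of $\{f\in V:B_\theta(f)>\Delta\}$ are covered by $n$ balls of radius $\theta$.*

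This places no direct restriction on half-spaces whose bands are nearly empty, and arbitrary labels can create such half-spaces. The main work is to show that few of them are really distinct.

**Proposition 4.1.** *Let Assumption 4.1 hold, let $\kappa>0$, and let $V$ be $\Delta$-clustered with $\Delta\ge1/n$. For every $m\in[\sqrt{\Delta/\kappa},1]$, the set $V$ splits into $\exp(\widetilde O(A/m))$ parts, within each of which $P|\ell_f-\ell_{f'}|=\widetilde O(m)$.*

The dimension therefore matters only below the resolution $\sqrt{\Delta/\kappa}$. There it contributes an error $(\Delta/\kappa)^{1/4}\sqrt{d/n}$, and equating this with $\Delta$ gives the second term of $r_n$.

If no vote can beat the benchmark, the same argument applies to empirical risk minimization.

**Corollary 4.1.** *In the setting of Theorem 4.1(ii), suppose that no classifier has adversarial risk below $E^*$. Then, with probability at least $1-1/n$, every minimizer of the adversarial training error over $\mathcal F$ has regret $\widetilde O(r_n)$.*

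### 4.3. Minimax Optimality

In this subsection, $\mathcal F$ is either $\mathcal F_{\rm lin}$ or $\mathcal F_{\rm aff}$.

**Theorem 4.2.** *Consider Euclidean attacks with $0\le\epsilon\le1/5$. For every estimator, proper or not, there is a distribution whose features are Gaussian with covariance $I_d$, and under which the expected regret is at least an absolute constant times (1).*

With Theorem 4.1, this shows that (1) is the minimax rate under Assumption 4.1 and Condition 4.1, up to logarithms and uniformly in $n$, $d$ and $\epsilon$. Under Assumption 4.1 alone, the minimax rate is $\widetilde\Theta(n^{-1/2}+(d/n)^{2/3})$ for each fixed $\epsilon\in(0,1/5]$.

**Theorem 4.3.** *In each of the following cases, the worst-case expected regret is at least $c\sqrt{d/n}$.*

*(i) The estimator is proper, the attack is Euclidean with $\epsilon\le1$, and Assumption 4.1 and Condition 4.1 hold with $K=4$.*

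*(ii) The estimator is arbitrary, the attack is $\ell_1$ or $\ell_\infty$ of any strength, and Assumption 4.1 and Condition 4.1 hold with $K=4$.*

*(iii) The estimator and the attack are arbitrary, and we only assume that $yw^\top x$ has density at most $1$ for every unit vector $w$.*

## 5. Related Work

### 5.1. Known Rates for Robust Classification

Schmidt et al. (2018) and Dan et al. (2020) study Gaussian class-conditional models, and Bhattacharjee et al. (2021) study separated data. Their fast rates rely on these restrictions on the labels. Zhang et al. (2026) give minimax rates for non-parametric classification under regularity conditions on the regression function.

For arbitrary labels, the known rate is $\sqrt{d/n}$ up to logarithms (Cullina et al., 2018; Dohmatob, 2024). Parts (i) and (iii) of Theorem 4.3 confirm that it is optimal in the setting of the latter paper. Montasser et al. (2019) showed that general VC classes may require improper learning, and Hanneke & Shaeiri (2026) obtained distribution-free rates that match the classical ones. Lange & Vasilyan (2025) and Lange et al. (2026) address running time under log-concave or Gaussian features, with bounds of the form $d^{\mathrm{poly}(1/\alpha)}$ at accuracy $\alpha$. We know of no earlier bound that improves polynomially on $\sqrt{d/n}$ uniformly over labels, even for standard Gaussian features.

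### 5.2. Fast Rates in Ordinary Classification

Without an adversary, the rate $(d/n)^{2/3}$ arises under a margin condition (Tsybakov, 2004; Mukherjee et al., 2019). The closest result in spirit to ours is that of Bousquet & Zhivotovskiy (2021), who obtain fast rates without such a condition by letting the learner abstain at a discount. Here the learner and the benchmark pay the same loss, and the discount comes from the curvature of the attack ball.

### 5.3. Mixtures of Classifiers

Mixtures of classifiers can be more robust than their members, because one perturbation may fail to defeat them all (Perdomo & Singer, 2019). Gnecco-Heredia et al. (2023) quantify this effect and show that deterministic votes retain it. Lemma 3.1 is a quantitative form of these observations. The elimination step follows the iterative localization of Koltchinskii (2006), and Lemma C.1 adapts the Fourier argument for projections of Kaufman (1968). The new ingredients are the dichotomy between a good vote and small entropy, and the counting bound of Proposition B.1.

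## 6. Conclusion

Under log-concave features, competing with the best half-space takes fewer samples against a Euclidean adversary than against no adversary. We have determined the resulting minimax rate up to logarithms. Two questions remain.

**Small Attacks.** Without Condition 4.1, we do not know whether the factor $\kappa^{-1/2}$ in the first term of $r_n$ is necessary.

**Non-linear Models.** The mechanism of Lemma 3.1 only requires different models to be attacked in different directions. It would be interesting to find an analogue of Proposition 4.1 for neural networks.

---

# Supplementary Material

In Appendices A–C we assume that $n$ exceeds a constant depending on $K$, since the bounds are otherwise trivial.

## A. From Entropy to Regret: Proof of Theorem 4.1

Let $\mathrm{Dev}(V):=\mathbb E\sup_{f\in V}|\widehat P\ell_f-P\ell_f|$, where $\widehat P$ is the empirical measure of a sample whose size lies between $N$ and $n$.

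The sets $\{a_f\le0\}$, their pairwise differences, and the bands $\{-h<a_f\le0\}$ form classes of VC dimension $O(d)$. The relative VC inequalities (Boucheron et al., 2005) then give the following. With probability at least $1-n^{-3}$, all such sets $G$ satisfy
$$
|\widehat P(G)-P(G)|\le C\sqrt{P(G)\,dL/N}+C\,dL/N. \tag{2}
$$

**Lemma A.1.** *Under the hypotheses of Proposition 4.1, $\mathrm{Dev}(V)\le\Delta/100+\widetilde O(r_n)$.*

*Proof.* Let $m_0:=\sqrt{\Delta/\kappa}$. We claim that
$$
\mathrm{Dev}(V)\le\widetilde O\big(\sqrt{A/n}+\sqrt{m_0d/n}+d/n\big). \tag{3}
$$
If $m_0\ge1$, this follows from (2).

Otherwise, apply Proposition 4.1 at the $O(L)$ resolutions $m=2^im_0\le1$, and choose a representative of each part. Write $\ell_f$ as a telescoping sum along its representatives.

At resolution $m$ there are $\exp(\widetilde O(A/m))$ possible increments. Each is bounded by $1$ and has variance $\widetilde O(m)$. The same holds for the representatives at the coarsest level. By Bernstein's maximal inequality, each level contributes $\widetilde O(\sqrt{A/n}+A/(mn))$. This is $\widetilde O(\sqrt{A/n})$, because $m\ge m_0\ge\sqrt{A/n}$.

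The last increment joins $f$ to its finest representative. Its positive and negative parts have mass $\widetilde O(m_0)$, so (2) controls it. This proves (3).

Finally, Young's inequality bounds the term $\widetilde O((\Delta/\kappa)^{1/4}\sqrt{d/n})$ by $\Delta/100+\widetilde O(\kappa^{-1/3}(d/n)^{2/3})$. □

*Proof of Theorem 4.1.* Condition on the rounds before $j$. By Jensen's inequality and the triangle inequality, the supremum in the definition of $\Delta_j$ has mean between $\mathrm{Dev}(V_{j-1})$ and $2\,\mathrm{Dev}(V_{j-1})$.

Apply the bounded differences inequality and (2). For $C_0$ large enough, with probability at least $1-1/(2n)$, every executed round satisfies
$$
\sup_{f\in V_{j-1}}|P_j\ell_f-P\ell_f|\le\Delta_j\le2\,\mathrm{Dev}(V_{j-1})+\widetilde O(n^{-1/2}+d/n), \tag{4}
$$
and, for all bands $G$,
$$
P_j(G)\le2P(G)+\Delta_j,\qquad P(G)\le2P_j(G)+\Delta_j. \tag{5}
$$

By (4) and induction, $\inf_{V_j}E_\epsilon=E^*$, because every $f\in V_{j-1}$ with regret at most $\Delta_j$ survives. Also by (4), every $f\in V_j$ has regret at most $5\Delta_j$.

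**The estimator stops in round $j$.** By (5), each member of the family found has $B_\theta(f)\ge5\Delta_j$. Lemma 3.1 gives a vote with risk at most $E^*+1/n$. By Hoeffding's inequality, validation among the $n$ votes loses $O(\sqrt{L/N})$ with probability at least $1-1/(2n)$. Both claims follow in this case.

**The estimator never stops.** Its regret is then at most $5\Delta_J$, so (i) follows from (2) and (4).

For (ii), note that by (5) the set examined in Step 3 contains every $f\in V_j$ with $B_\theta(f)>23\Delta_j$. A maximal $\theta$-separated subset of it has fewer than $n$ elements. Hence $V_j$ is $23\Delta_j$-clustered. Lemma A.1 and (4) give
$$
\Delta_{j+1}\le\Delta_j/2+\widetilde O(r_n).
$$
Since $\Delta_1=\widetilde O(1)$ and $2^{-J}\le1/n$, we conclude that $\Delta_J=\widetilde O(r_n)$. □

*Proof of Corollary 4.1.* For $\alpha\ge1/n$, the set $V^\alpha:=\{f\in\mathcal F:R_\epsilon(f)\le\alpha\}$ is $2\alpha$-clustered. Otherwise Lemma 3.1 would give a vote with risk below $E^*$.

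By Lemma A.1 and bounded differences, with probability at least $1-1/n$, the uniform deviation on $V^\alpha$ is at most $\alpha/50+\widetilde O(r_n)$ for all dyadic $\alpha\in[1/n,1]$. An empirical minimizer with regret $R\in(\alpha/2,\alpha]$ then satisfies $R\le\alpha/25+\widetilde O(r_n)$. Hence $R=\widetilde O(r_n)$. □

## B. Counting Half-Spaces with a Light Band

Log-concavity is preserved by affine maps and by conditioning on convex sets. We also use the following known facts. Here $X$ is isotropic and log-concave in $\mathbb R^d$, $Z\sim N(0,I_d)$, and $\mathsf N$ is any seminorm.

- **(F1)** Let $Y$ be a real log-concave variable with standard deviation $\sigma$ and distribution function $F$. Then $c\sigma^{-1}\min(F,1-F)\le F'\le\sigma^{-1}$ almost everywhere, and $1/e\le F(\mathbb EY)\le1-1/e$ (Bobkov, 1999; Lovász & Vempala, 2007).
- **(F2)** For $p\ge1$, $(\mathbb E\,\mathsf N(X)^p)^{1/p}\le Cp\,\mathbb E\,\mathsf N(X)$ (Borell, 1974).
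- **(F3)** An isotropic log-concave density on $\mathbb R^k$ is bounded by $C^k$ (Klartag & Lehec, 2025).
- **(F4)** $\mathbb E\,\mathsf N(X)\le C(\log d)^2\,\mathbb E\,\mathsf N(Z)$ (Eldan & Lehec, 2014, combined with Klartag, 2023).
- **(F5)** The Euclidean unit ball splits into $\exp(C(\mathbb E\,\mathsf N(Z))^2/t^2)$ sets of $\mathsf N$-diameter at most $t$ (Pajor & Tomczak-Jaegermann, 1986).

In this appendix and the next, $\mu$ is one of the measures of Assumption 4.1, and $Q$ is a measure with $Q\le K\mu$. For an affine function $a$ with unit normal, define the *band density*
$$
q(a,h):=Q(-h<a\le0)/h .
$$
By (F1), it is always at most $C$.

**Proposition B.1.** *Let $1/(8n)\le h\le\theta\le2$. Let $\mathcal A$ be a family of affine functions whose unit normals form a set of diameter at most $2\theta$. Suppose that $q(a,h)\le q$ for all $a\in\mathcal A$, and put $m:=\theta\sqrt q+1/n$. Then $\mathcal A$ splits into $\exp(\widetilde O(\theta/h))$ parts, within each of which*
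$$
Q\big(\{a\le0\}\,\triangle\,\{a'\le0\}\big)=\widetilde O(m).
$$

*Proof.* We remove a limited number of bands, which carry little $Q$-mass. What remains is a union of large convex cells, and no member of $\mathcal A$ cuts through many of them. We then count the ways in which these cells can be labelled.

**Step 1: Reduction to a slab.** Change coordinates so that $\mu$ is isotropic. Each $a$ becomes $w^\top x-t$ with $c\le|w|\le C$, and the vectors $w$ form a set of diameter at most $C\theta$.

By (F2), $\mu(|u^\top x|>CL|u|)\le1/n$ for every $u$. The functions with $|t|>CL$ therefore form two admissible parts. Sort the others into $O(nL)$ groups, in each of which $t$ varies by at most $\theta$. It suffices to treat one group, which we again call $\mathcal A$.

Fix $a_0\in\mathcal A$. For a suitable $D=C\theta L$, every $a\in\mathcal A$ satisfies $\mu(|a-a_0|>D)\le1/n$. The slab $S:=\{|a_0|\le D\}$ has $\mu(S)\le CD$. For each $a$, outside a set of $\mu$-measure $1/n$, we have $|a|\le2D$ on $S$, and $a$ has the sign of $a_0$ off $S$.

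**Step 2: Removing bands.** For a convex cell $U$, let $x_U$ be the barycenter of $\mu(\cdot\mid U)$. Let $\sigma_U(a)$ be the standard deviation of $a$ under this measure. Call $U$ *narrow for $a$* if $\sigma_U(a)\le8D$.

If $U$ is not narrow, (F1) shows that $|a|>2D$ on at least half of its mass. Thus, among disjoint cells in $S$, those that are not narrow for $a$ have total mass at most $2/n$.

Start with the single cell $S$, and let $\tau:=hm/D$. Repeat the following operation as long as possible.

- Pick $a\in\mathcal A$ whose band $\{-h<a\le0\}$ has $\mu$-mass at least $\tau$ inside the cells that are narrow for $a$.
- Replace each such cell $U$ by its children $U\cap\{a\le-h\}$ and $U\cap\{a>0\}$.
- Discard any child with less than a fraction $n^{-4}$ of its parent's mass.

Each operation removes $\mu$-mass at least $\tau$. Their number is therefore $T\le CD^2/(hm)\le n^3$. The removed bands have total $Q$-mass at most $Tqh\le CL^2m$. The discarded children have total $\mu$-mass at most $2/n$.

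**Step 3: The cells are large.** Let $U$ be narrow for $a$. Write $p_-,p_0,p_+$ for the fractions of its mass below, inside and above the band. Integrating (F1) over the band gives
$$
p_0\ge\gamma\min(p_-,p_+),\qquad\text{where }\gamma:=ch/D\le1. \tag{6}
$$

Put $\eta:=\gamma/(20L)$. We claim that $\sum_U\mu(U)^{1-\eta}$ never increases. This is clear for a cell that keeps at most one child. Otherwise, let $n^{-4}\le p\le p'$ be the fractions of the two children. Then
$$
p^{1-\eta}\le p(1+\gamma/2),\qquad (p')^{1-\eta}\le p'+\eta(p+p_0).
$$
By (6), these sum to at most $1-p_0+p_0/2+2\eta p_0/\gamma\le1$, which proves the claim.

The final cells thus satisfy $\sum_U\mu(U)^{1-\eta}\le1$. Set
$$
H:=L/\eta=O(L^3\theta/h).
$$
The cells with $\mu(U)<e^{-H}$ have total mass at most $e^{-\eta H}=1/n$, and we discard them. The remaining family $\mathcal U$ has at most $e^H$ cells. It covers $S$ up to $Q$-mass $O(L^2m)$.

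**Step 4: Barycenters determine the labels.** Fix $a\in\mathcal A$. The *minority* of a cell $U$ is the lighter of $U\cap\{a\le0\}$ and $U\cap\{a>0\}$. By (6) and the stopping rule, the minorities have total $\mu$-mass at most
$$
(1+1/\gamma)\tau+2/n=O(m).
$$

Suppose the minority of $U$ has less than a tenth of its mass. By (F1), $a(x_U)$ has the sign of the majority. Moreover, $a$ lies between $0$ and $a(x_U)$ on a fraction at least $1/e-1/10>1/4$ of $U$. The density bound in (F1) then yields
$$
\sigma_U(a)\le4|a(x_U)|. \tag{7}
$$
Call such a cell *clean for $a$* if, in addition, $|a(x_U)|\ge1/n$.

If only this last requirement fails, (7) and Chebyshev's inequality give $|a|\le9/n$ on three quarters of the mass of $U$. Since $\mu(|a|\le9/n)\le C/n$, these cells have total mass $O(1/n)$. Altogether, the cells that are not clean for $a$ have total mass $O(m)$.

**Step 5: Geometry of large cells.** First, a large cell is thin in only a few directions. For a small constant $c_1$, let $W_U$ be the span of the eigenvectors of $\operatorname{Cov}\mu(\cdot\mid U)$ with eigenvalue at most $c_1^2$. Let $k:=\dim W_U$.

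By Markov's inequality, half of the mass of $U$ projects into a ball of radius $c_1\sqrt{2k}$ in $W_U$. By (F3), $e^{-H}/2\le(Cc_1)^k\le e^{-k}$. Hence
$$
\dim W_U\le H+1. \tag{8}
$$

Second, the barycenters are short on average. Define a seminorm on affine functions by
$$
[b]:=\Big(\sum_{U\in\mathcal U}\mu(U)\,|b(x_U)|^L\Big)^{1/L},
$$
and write $[u]$ for its value on $x\mapsto u^\top x$. Jensen's inequality and (F2) give $[u]\le CL|u|$.

Let $\mathsf N(x):=\max_U|x_U^\top x|/|x_U|$, omitting zero barycenters. This is a maximum over at most $e^H$ unit vectors, so $\mathbb E\,\mathsf N(Z)\le C\sqrt H$. Also, $|x_U|\le\mathbb E[\mathsf N(X)\mid X\in U]$ for $X\sim\mu$. By Jensen's inequality, (F2) and (F4),
$$
\mathbb E\,[Z]\le C\sqrt L\Big(\sum_U\mu(U)|x_U|^L\Big)^{1/L}\le C\sqrt L\,\big(\mathbb E\,\mathsf N(X)^L\big)^{1/L}=\widetilde O(\sqrt H). \tag{9}
$$

**Step 6: Encoding.** If some $a$ has no clean cell, then $\mathcal U$ has total mass $O(m)$, and a single part suffices.

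Otherwise, for each $a=w^\top x-t$, choose a clean cell $U_*$ that minimizes $|a(x_U)|$. Let $s\ge1/(2n)$ be the largest power of two not exceeding $\min(1,|a(x_{U_*})|)$. Let $u$ be the component of $w$ orthogonal to $W_{U_*}$.

We have $|u|\le Cs$. This is clear if $s=1$. If $s<1$, it follows from $c_1|u|\le\sigma_{U_*}(a)\le8s$, where we used (7).

Classify $a$ by three items.

1. The pair $(U_*,s)$. There are $O(Le^H)$ possibilities.
2. The pair $(w-u,t)$, to Euclidean accuracy $n^{-2}$. By (8), there are $e^{O(HL)}$ possibilities.
3. The vector $u$, to accuracy $s/6$ in $[\cdot]$. By (F5) and (9), there are $e^{\widetilde O(H)}$ possibilities.

If $a$ and $a'$ fall in the same class, then $[a-a']\le s/3$. By Markov's inequality, the cells with $|(a-a')(x_U)|\ge s$ have total mass at most $3^{-L}\le1/n$.

On every other cell that is clean for both functions, $a(x_U)$ and $a'(x_U)$ have absolute value at least $s$. They therefore have the same sign, and the two half-spaces agree on that cell outside their minorities.

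Adding up the exceptional sets of Steps 1–4 gives $Q(\{a\le0\}\triangle\{a'\le0\})=O(L^2m)$. □

## C. Proof of Proposition 4.1

Under Condition 4.1, a large separated family cannot have light thin bands and heavy wide bands.

**Lemma C.1.** *Assume Condition 4.1. Let $1/(8n)\le h\le m\le\theta\le1$. If $a_1,\dots,a_M$ have unit normals and are $\theta$-separated, with $M=n^6$, then*
$$
\frac1M\sum_jq(a_j,m)\le\frac CM\sum_jq(a_j,h)+\frac{CLm^2}{\theta^2}.
$$

*Proof.* Let $\rho\le C$ be the average of the densities of the $a_j(x)$ under $Q$. By the Cauchy–Schwarz inequality and Condition 4.1,
$$
|\widehat\rho(\xi)|^2\le K^2\int\Big|\frac1M\sum_je^{\mathrm i\xi a_j}\Big|^2d\mu\le K^2\Big(\frac1M+e^{-\xi^2\theta^2/(2K)}\Big).
$$
Thus $|\widehat\rho(\xi)|\le Cn^{-3}$ whenever $|\xi|\ge\Lambda:=C\sqrt L/\theta$.

Fix a smooth probability density $\chi$ supported in $(0,1)$, and let $r:=\rho*h^{-1}\chi(\cdot/h)$. Then $0\le r\le C$, and $r(0)\le CM^{-1}\sum_jq(a_j,h)$.

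Fix also a Schwartz function $\psi$ with $\widehat\psi=1$ on $[-1,1]$. The function $r*\Lambda\psi(\Lambda\,\cdot)$ has second derivative bounded by $C\Lambda^2$. By Fourier inversion, its difference from $r$ has second derivative bounded by
$$
C\int_{|\xi|\ge\Lambda}\xi^2\,|\widehat\rho(\xi)|\,|\widehat\chi(h\xi)|\,d\xi\le Cn^{-3}h^{-3}\le C.
$$
So $|r''|\le CL/\theta^2$. Since $h\le m$, Taylor's formula gives
$$
\int_{-m}^0\rho\le\int_{-m}^m r\le2m\,r(0)+CLm^3/\theta^2 .
$$
Divide by $m$. □

*Proof of Proposition 4.1.* For each label $y$, Assumption 4.1 lets us write $P(\cdot\times\{y\})=\sum_kQ_{y,k}$ with $Q_{y,k}\le K\mu_k$. It suffices to treat one measure $Q=Q_{y,k}$ and the functions $a=a_f(\cdot,y)$ with $f\in V$. We then take the common refinement of the $2K$ partitions.

For $\theta\in\mathcal T\cap[m,1]$, we have
$$
h_\theta\ge\kappa m^2/8\ge1/(8n),\qquad \Delta/h_\theta\le8m^2/\theta^2.
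$$
Set $h'_\theta:=\max(h_\theta,m)$ under Condition 4.1, and $h'_\theta:=h_\theta$ otherwise. For a large constant $C_1$, call $a$ *heavy at scale $\theta$* if
$$
q(a,h'_\theta)>C_1Lm^2/\theta^2.
$$

We claim that the normals of the heavy functions are covered by $2n^6$ balls of radius $\theta$. Those with $B_\theta(f)>\Delta$ need only $n$ balls, since $V$ is clustered. The others satisfy $q(a,h_\theta)\le8m^2/\theta^2$. If $h'_\theta=h_\theta$, none of them is heavy. If $h'_\theta>h_\theta$, Lemma C.1 shows that the heavy ones contain no $\theta$-separated family of size $n^6$. This proves the claim.

Assign to each $a$ the smallest $\theta\in\mathcal T\cap[m,1]$ at which it is heavy, or $\theta=2$ if there is none. The claim splits the family into $O(Ln^6)$ pieces. Each piece has a common scale $\theta$, and its normals form a set of diameter at most $2\theta$.

- **Case $\theta<2m$.** Apply Proposition B.1 with $h=\theta$ and $q=C$. This gives $e^{\widetilde O(1)}$ parts of diameter $\widetilde O(m)$.
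- **Case $\theta\ge2m$.** No member of the piece is heavy at scale $\theta/2$. Apply Proposition B.1 with $h=h'_{\theta/2}$ and $q=4C_1Lm^2/\theta^2$. This gives $\exp(\widetilde O(\theta/h))$ parts of diameter $\widetilde O(m)$.

In the second case, $\theta/h\le32/(\kappa\theta)\le16/(\kappa m)$ always holds. Under Condition 4.1 we also have $\theta/h\le2/m$. Thus $\theta/h=O(A/m)$, as required. □

## D. Lower Bounds: Proofs of Theorems 4.2 and 4.3

For $\theta\le1/2$, take a maximal $\theta/64$-separated subset of $\{u\in\mathbb R_+^{d-1}:|u|\le\theta/2\}$. Map it to the sphere by $u\mapsto(\sqrt{1-|u|^2},u)$, and call the image $\mathcal V_\theta$. Its elements lie within distance $\theta$ of $e_1$, and a volume comparison gives $|\mathcal V_\theta|\ge16^{d-1}$.

We use Fano's inequality in the following form. Let $R_v$ denote the regret under a distribution $P_v$, for $v\in\mathcal V_\theta$. Suppose that

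- $\mathrm{KL}(P_v\|P_0)\le d/(4n)$ for all $v$ and some $P_0$;
- every permitted output $g$ has $R_v(g)\ge0$, and $R_v(g)+R_{v'}(g)\ge2\alpha$ whenever $v\ne v'$.

Then every estimator has expected regret at least $\alpha/2$ under some $P_v$.

### D.1. The Second Term of (1)

Set
$$
\lambda:=\max\big(24\epsilon,\sqrt{d/n}\big),\qquad \theta:=c_2\big(d/(n\lambda^2)\big)^{1/3}\le c_2,
$$
where $c_2$ is a small constant. Note that $\lambda\epsilon\le1$.

Let $x\sim N(0,I_d)$, with density $\varphi$, and let $\mathsf S(u):=1/(1+e^{-u})$. For $v\in\mathcal V_\theta$, put $s:=v^\top x$ and $\zeta:=\min(|s-\epsilon|,|s+\epsilon|)$. Let $\psi_v(x)$ be the point of $[s-\zeta/2,\,s+\zeta/2]$ nearest to the first coordinate $x_1$. Define
$$
P_v(y=1\mid x):=\mathsf S(\lambda\psi_v(x)),\qquad P_0(y=1\mid x):=\mathsf S(\lambda x_1).
$$

**The distributions are close.** Write $x_1-s=b_1s+b_2Z$, where $Z\sim N(0,1)$ is independent of $s$, $|b_1|\le\theta^2/2$ and $|b_2|\le\theta$.

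We have $\psi_v\ne x_1$ only if $\zeta<2|x_1-s|$. Since $|s|\le\epsilon+\zeta$, on this event both $\zeta$ and $|\psi_v-x_1|$ are at most $C\theta(1+|Z|)$. Conditioning on $Z$ gives $\mathbb E(\psi_v-x_1)^2\le C\theta^3$. Hence, for $c_2$ small,
$$
\mathrm{KL}(P_v\|P_0)\le\frac{\lambda^2}8\,\mathbb E(\psi_v-x_1)^2\le C\lambda^2\theta^3\le\frac d{4n}.
$$

**A half-space is optimal among all classifiers.** As in Bhagoji et al. (2019), we bound the risk from below by fixing one attack, here $x\mapsto z:=x-\epsilon yv$. Under $P_v$, the pair $(z,y)$ has densities
$$
p_\pm(z)=\varphi(z\pm\epsilon v)\,\mathsf S\big(\pm\lambda\psi_v(z\pm\epsilon v)\big).
$$
Every classifier satisfies $E_\epsilon(g)\ge\int p_{-g(z)}(z)\,dz$. Equality holds for $f_v(x):=v^\top x$.

Suppose $t:=v^\top z>0$. By construction, $\psi_v(z\pm\epsilon v)\ge\pm\epsilon+t/2$. Also, $(\log\mathsf S)'\ge\mathsf S(-1)>1/4$ on $(-\infty,1]$. Therefore
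$$
\log\frac{p_+(z)}{p_-(z)}\ge-2\epsilon t+\log\frac{\mathsf S(\lambda\epsilon+\lambda t/2)}{\mathsf S(\lambda\epsilon-\lambda t/2)}\ge-\frac{\lambda t}{12}+\frac{\lambda t}8=\frac{\lambda t}{24}.
$$
If also $t\le1$, then $p_+(z)\ge c\varphi(z)$. The case $t<0$ is symmetric. So $f_v$ is optimal among all classifiers, and
$$
R_v(g)\ge c\lambda\int|v^\top z|\;1\{|v^\top z|\le1,\ g(z)\ne\operatorname{sign}(v^\top z)\}\,\varphi(z)\,dz .
$$

**Separation.** For $v\ne v'$, consider the event
$$
\{\theta\le v^\top z\le2\theta,\ -2\theta\le v'^\top z\le-\theta\}.
$$
The angle between $v$ and $v'$ is of order $\theta$, so this event has standard Gaussian measure at least $c\theta$. At each of its points, $g$ disagrees with $f_v$ or with $f_{v'}$. Thus
$$
R_v(g)+R_{v'}(g)\ge c\lambda\theta^2\ge c'\lambda^{-1/3}(d/n)^{2/3}.
$$
Fano's inequality gives the second term of (1).

### D.2. The First Term of (1), and Theorem 4.3(iii)

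Let $I$ be uniform on $\{1,\dots,k\}$, where $k\le d$. Let $x:=\rho e_I+Z$, with $Z\sim N(0,I_d)$ independent of $(I,y)$. For $s\in\{\pm1\}^k$, set $\mathbb P(y=1\mid I)=1/2+\beta s_I$, where $\beta:=c\sqrt{k/n}$.

As $\rho\to\infty$, the adversarial risk of $x\mapsto k^{-1/2}\sum_{i\le k}s_ix_i$ tends to $1/2-\beta$. On the other hand, every classifier satisfies
$$
E_\epsilon(g)\ge E_0(g)=\frac12-\beta+\frac{2\beta}k\sum_{i=1}^k\mathbb P\big(g(\rho e_i+Z)\ne s_i\big).
$$
Flipping one $s_i$ changes the law of the sample by a KL divergence of $O(n\beta^2/k)$. For large $\rho$, Assouad's lemma therefore gives expected regret at least $c\sqrt{k/n}$.

Taking $k=1$ completes the proof of Theorem 4.2. Taking $k=d$ proves Theorem 4.3(iii), since each $yw^\top x$ is a mixture of unit-variance Gaussians.

### D.3. Proof of Theorem 4.3(i)

Under $P_0$, let the two labels be equally likely. Let $x\sim N(0,4I_d)$ given $y=1$, and $x\sim N(0,I_d)$ given $y=-1$. With $\Phi$ the standard Gaussian distribution function, the risk of $w^\top x-b$ is
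$$
\tfrac12\Phi\big((b+\epsilon)/2\big)+\tfrac12\Phi(\epsilon-b),
$$
whatever the unit vector $w$.

Uniformly in $\epsilon\le1$, this tends to $1/2$ as $|b|\to\infty$, and it is at most $1/2-c$ at $b=5$. It therefore has a minimizer $b^*$ with $|b^*|\le C$. If $\mathcal F=\mathcal F_{\rm lin}$, take $b^*:=0$ instead.

Each $f_v(x):=v^\top x-b^*$ with $v\in\mathcal V_{1/2}$ is then optimal in $\mathcal F$ under $P_0$. Write $\ell_v$ for its loss and $e$ for the common risk. Since the normals are separated and $b^*$ is bounded, $P_0|\ell_v-\ell_{v'}|\ge c$ for $v\ne v'$.

With $\beta:=\frac12\sqrt{d/n}$, define
$$
dP_v:=\big(1-\beta(\ell_v-e)\big)\,dP_0 .
$$
Then $\mathrm{KL}(P_v\|P_0)\le\beta^2=d/(4n)$, and the assumptions hold with $K=4$.

For $f\in\mathcal F$, put $\delta_1:=P_0\ell_f-e\ge0$ and $\delta_2:=P_0(\ell_v=1,\ \ell_f=0)$. A direct computation gives
$$
P_v\ell_f-P_v\ell_v=(1+\beta e)\delta_1+\beta\delta_2\ge\frac\beta2(\delta_1+2\delta_2)=\frac\beta2\,P_0|\ell_f-\ell_v|.
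$$
By the triangle inequality, $R_v(f)+R_{v'}(f)\ge c\beta$ for $v\neq v'$. Fano's inequality concludes the proof.

### D.4. Proof of Theorem 4.3(ii)

Let $z_0:=e_1$ for $\ell_1$ attacks, and $z_0:=(1,\dots,1)$ for $\ell_\infty$ attacks. Then $\|z_0\|=1$, and $v^\top z_0=\|v\|_\star$ for every $v\in\mathcal V_\theta$. A single attack is thus optimal against all of these normals.

Draw $(x,y)$ from the distribution $P_v$ of Section D.1, built for attack strength zero, and observe $(x+\epsilon yz_0,\,y)$. The feature law is at most $N(\epsilon z_0,I_d)+N(-\epsilon z_0,I_d)$, so the assumptions hold.

The adversarial risk of any classifier on these data is at least its ordinary risk under $P_v$, with equality for $f_v$. The lower bound $c\sqrt{d/n}$ of Section D.1 therefore carries over. □
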